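# The Risk Inflation of Stability-Regularized Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much overfitting a stability penalty removes when cross-validation chooses among exponentially many models. Cory-Wright and Gómez (2025) propose minimizing a weighted sum of the $k$-fold cross-validation error and the empirical hypothesis stability. We determine the worst-case excess test error of this rule, up to absolute constants, when it searches all subsets of $p$ features in a Gaussian linear model with $s$ relevant features and sufficiently large folds. In units of $\sigma^2/n$, ordinary cross-validation incurs $p$ and the weighted sum incurs $\sqrt{sp}$. One weight attains this rate for every signal, and no data-dependent weight improves it. For fixed $k$, the best possible trade-off between the two criteria incurs $s(p/s)^{2/(k+1)}$, and it is attained by raising the stability to the power $2(k-1)/(k+1)$. The obstruction is that stability can itself be overfitted: a set of irrelevant features can beat every accurate model on both criteria. Consequently, such a trade-off can reach the minimax rate $s\log(ep/s)$ if and only if the number of folds is at least of order $\log(p/s)$.

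## 1. Introduction

Cross-validation (Stone 1974) is a dependable way to choose from a short list of models. On a long list, its score can be overfitted like any other (Ng 1997). The standard example is wrapper feature selection, which treats the subset of features as the hyperparameter and searches for the subset with the smallest cross-validation error (Kohavi and John 1997, Reunanen 2003). Following Foster and George (1994), we measure the cost of such a search by its *risk inflation*: the excess test error of the selected model, divided by that of least squares on the relevant features.

Cory-Wright and Gómez (2025) propose a remedy that needs no notion of model size. They add to the cross-validation error a multiple of the *empirical hypothesis stability*, which records how far the fitted losses move when a fold is deleted, and they tune the multiple by nested cross-validation. Their theory, however, does not reach long lists. Their generalization bound charges every candidate for the logarithm of the list's length, and their comparison with ordinary cross-validation involves two ridge penalties. Moreover, the stability score is computed from the same folds and optimized over the same list, so it may be overfitted too. We therefore ask: *when cross-validation overfits, how much of the damage can be undone by trading it against stability?*

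We answer this question, up to absolute constants, for subset selection in Gaussian linear regression. As Table 1 shows, the weighted sum replaces the risk inflation of cross-validation by its square root. A nonlinear trade-off does better, but its risk inflation remains polynomial for any fixed number of folds.

| Selection rule | Worst-case excess test error, in units of $\sigma^2/n$ | Risk inflation for $k=5$ |
|---|---|---|
| Cross-validation | $p$ | $p/s$ |
| Weighted sum, best weight | $\sqrt{sp}$ | $(p/s)^{1/2}$ |
| Best trade-off of the two criteria | $s+sk\,[(p/s)^{2/(k+1)}-1]$ | $(p/s)^{1/3}$ |
| Best estimator of any kind (known) | $s\log(ep/s)$ | $\log(ep/s)$ |

*Table 1. Exact orders when all subsets are searched, (4) below holds, and each fold contains at least a large constant times $p\log(ep/s)$ observations.*

### 1.1. Literature Review

Three lines of work bear on our question: (i) stability as a second selection criterion, (ii) oracle inequalities for resampling methods, and (iii) selection from exponentially large families.

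In the first line, the closest work is Cory-Wright and Gómez (2025), whose criterion and nested procedure we analyze. Lim and Yu (2016) combine cross-validation with a different measure of variation across folds. Bommert et al. (2017) examine Pareto fronts of accuracy and feature-selection stability, and Hamer and Dupont (2021) show that selection-stability indices can behave undesirably once they are optimized. It is classical that weighted sums miss the nonconvex parts of a Pareto front (Das and Dennis 1997). We are not aware of earlier rates for the test error attainable on an accuracy–stability front.

In the second line, general oracle inequalities for cross-validation have remainders that grow with the logarithm of the number of candidates (van der Vaart et al. 2006). For all subsets, this logarithm has order $p$. Arlot (2008) introduces $V$-fold penalties, whose multiplier can be raised without changing the number of folds. In density estimation, Arlot and Lerasle (2016) prove oracle inequalities that are informative for polynomially large families, and give evidence that five or ten folds capture most of the attainable benefit. We show that, for subset selection, no multiplier compensates for a bounded number of folds. Recent limits on the choice of $k$ (Nachum et al. 2026) concern the estimation of one learner's risk rather than selection.

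In the third line, Foster and George (1994) and Birgé and Massart (2001, 2007) show that $C_p$-type penalties overfit when all subsets are searched, and that penalties with an additional logarithmic factor do not. The minimax rate is $\sigma^2s\log(ep/s)/n$ (Raskutti et al. 2011, Verzelen 2012). Our upper bounds use the standard basic inequality of this literature, and the first row of Table 1 is the expected analog of its results for $C_p$. Our lower bounds exploit a phenomenon familiar from multiple testing: among many variance estimates with few degrees of freedom, some are far too small (Tusher et al. 2001). Baraud et al. (2009) and Verzelen (2012) meet a related effect when a single noise variance must be estimated. In our setting the scarce resource is the number of folds, so the effect persists as $n\to\infty$.

### 1.2. Contributions and Structure

We make three contributions. First, we prove a generalization bound in which a concave function of the empirical stability replaces the logarithm of the number of candidates (Theorem 2). It holds for every feature covariance and yields the first three upper bounds in Table 1 (Corollary 3). Second, we show that the nested procedure with a two-point grid attains the rate $\sqrt{sp}$ for isotropic features (Proposition 4), and that no way of choosing the weight does better (Theorem 5). Third, we prove a matching lower bound for the entire Pareto front (Theorem 6), which extends to $V$-fold penalties (Corollary 7).

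Section 2 introduces the model and states the upper bounds. Section 3 states the lower bounds, and Section 4 concludes. All proofs appear in the supplementary material.

## 2. Stability-Regularized Subset Selection

Section 2.1 defines the two criteria. Section 2.2 bounds the test error of every subset in terms of them, and Section 2.3 turns this bound into selection rules.

### 2.1. Setup and Selection Criteria

We observe $n=km$ independent pairs from the model
$$
y_i=x_i^\top\beta_\star+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2). \tag{1}
$$
The noise is independent of the features, $\Sigma\succ0$ is arbitrary, and $\beta_\star\in\mathbb R^p$ vanishes outside a set $T$ of size $s$. The sample is divided, independently of the data, into $k\ge3$ folds $\mathcal N_1,\dots,\mathcal N_k$ of size $m$.

The candidates are the subsets $\Theta:=\{S\subseteq[p]:|S|\le D\}$, where $s\le D\le p$. Let $\hat\beta_S$ be the least squares fit supported on $S$, and let $\hat\beta_S^{-j}$ be the same fit without fold $j$. The excess test error of $S$ is
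$$
R(S):=(\hat\beta_S-\beta_\star)^\top\Sigma(\hat\beta_S-\beta_\star).
$$
Under squared loss, the cross-validation error and the empirical hypothesis stability of Cory-Wright and Gómez (2025) are
$$
\begin{aligned}
h(S)&:=\frac1n\sum_{j\in[k]}\sum_{i\in\mathcal N_j}(y_i-x_i^\top\hat\beta_S^{-j})^2,\\
\hat\mu(S)&:=\max_{j\in[k]}\frac1n\sum_{i=1}^n\Big|(y_i-x_i^\top\hat\beta_S^{-j})^2-(y_i-x_i^\top\hat\beta_S)^2\Big|.
\end{aligned}\tag{2}
$$
For a weight $\lambda\ge0$, their rule selects
$$
\hat S_\lambda\in\arg\min_{S\in\Theta}\ h(S)+\lambda\hat\mu(S). \tag{3}
$$
Thus $\hat S_0$ is the choice of ordinary cross-validation. Our statements hold for every minimizer.

**Definition 1.** A subset $S\in\Theta$ is *dominated* if some $N\in\Theta$ satisfies $h(N)<h(S)$ and $\hat\mu(N)<\hat\mu(S)$. A *trade-off rule* is any procedure that never returns a dominated subset.

Minimizing $h+\varphi(\hat\mu)$ for a nondecreasing function $\varphi$ is a trade-off rule. So is minimizing either criterion subject to a cap on the other. The function or cap may depend on the data, and even on $\beta_\star$.

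Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We let $C_0$ be a sufficiently large absolute constant, fixed after all the others, and assume that
$$
s\ge C_0\log k,\qquad p\ge C_0s,\qquad m\ge C_0D\log(ep/D). \tag{4}
$$
These conditions allow $p\gg n$ when $D$ is small. An event holds *with high probability* if its probability is at least $1-Ce^{-cs}$.

### 2.2. Generalization Bound

Let $a:=(k-1)/2$ and $\rho(v):=(p/v)^{2/(k+1)}$. Our rates are governed by the function
$$
\Phi_k(v):=\inf_{\tau\ge0}\Big\{\tau v+p\big(1+\tfrac{\tau}{a}\big)^{-a}\Big\}
=\begin{cases}v\big[1+\frac{k+1}{2}(\rho(v)-1)\big],&0<v\le p,\\ p,&v\ge p.\end{cases} \tag{5}
$$
To interpret it, imagine keeping a feature when the $t$-statistic of its $k$ foldwise coefficients exceeds $\sqrt\tau$ in absolute value. Each of $v$ relevant features may then be missed at a cost of about $\tau$. Meanwhile, roughly a fraction $(1+\tau/a)^{-a}$ of the irrelevant features pass, because the statistic has only $k-1$ degrees of freedom.

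As an infimum of nondecreasing affine functions, $\Phi_k$ is concave and nondecreasing, and $\Phi_k(0)=0$. It is therefore subadditive, with $\Phi_k(tv)\le t\Phi_k(v)$ for $t\ge1$. For $0<v\le p$, we also have
$$
v\log\frac{ep}{v}\le\Phi_k(v)\le2\sqrt{pv},\qquad
v\rho(v)\le\Phi_k(v)\le v\rho(v)\min\Big\{k,\log\frac{ep}{v}\Big\}. \tag{6}
$$
The first pair follows from $e^{-\tau}\le(1+\tau/a)^{-a}\le(1+\tau)^{-1}$. The second follows from the closed form and $\rho-1\le\rho\log\rho$. The upper bounds $2\sqrt{pv}$ and $kv\rho(v)$ remain valid for $v>p$.

We can now state our generalization bound (proof in Appendix EC.1.1).

**Theorem 2.** *With high probability, simultaneously for every $S\in\Theta$,*
$$
\frac14R(S)\le h(S)-\frac1n\sum_{i=1}^n\varepsilon_i^2+\frac{C\sigma^2}{n}\,\Phi_k\!\left(s+\frac{nk\,\hat\mu(S)^2}{\sigma^4}\right). \tag{7}
$$

The noise term in (7) is the same for all subsets, so a subset enters the right-hand side only through its two scores. For a fixed subset containing $T$, the normalized stability $nk\hat\mu(S)^2/\sigma^4$ is typically of order $|S|$. A search can make it much smaller than $|S|$, which is why (7) involves $\Phi_k(v)$ rather than $v\log(ep/v)$.

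### 2.3. Linear and Concave Stability Regularization

By (6), the stability term in (7) lies below a linear function of $\hat\mu$, which leads to the weighted sum (3). Keeping its concave shape instead leads to the rule
$$
\hat S_\Phi\in\arg\min_{S\in\Theta}\ h(S)+\frac{A\hat\sigma^2}{n}\,\Phi_k\!\left(\frac{nk\,\hat\mu(S)^2}{\hat\sigma^4}\right),\qquad \hat\sigma^2:=\min_{S\in\Theta}h(S). \tag{8}
$$
The next result compares these rules (proof in Appendix EC.1.2).

**Corollary 3.** *Let $A\ge C_0$. With high probability:*

1. *Ordinary cross-validation satisfies $R(\hat S_0)\le C\sigma^2p/n$.*
2. *The weight $\lambda_1:=A\sqrt{p/m}$ satisfies $R(\hat S_{\lambda_1})\le CA\sigma^2\sqrt{sp}/n$.*
3. *The rule (8) satisfies $R(\hat S_\Phi)\le CA\sigma^2\Phi_k(s)/n$. The same bound holds, with an additional factor $k$, if $\Phi_k(v)$ is replaced in (8) by $kv\rho(v)$.*

None of these rules uses $s$, $\sigma$, or $\Sigma$. The last variant penalizes a multiple of $\hat\mu^{\,2(k-1)/(k+1)}$. This exponent equals $1$ for three folds, $4/3$ for five folds, and $18/11$ for ten folds.

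## 3. Lower Bounds in an Isotropic Regression Setting

In this section, $\Sigma=I_p$. We show that Corollary 3 is sharp in three steps. Proposition 4 treats ordinary cross-validation and the nested procedure, Theorem 5 treats all weights, and Theorem 6 treats all trade-off rules.

The nested procedure of Cory-Wright and Gómez (2025, Algorithm 1) takes a grid $\Lambda$ of weights. For each weight and each fold $j$, it applies (3) to the other $k-1$ folds and evaluates the resulting fit on fold $j$. It then applies (3) to the full sample, using the weight with the smallest total loss. As in their ridge analysis, we consider a two-point grid (proof in Appendix EC.2.1).

**Proposition 4.** *Let $D=p$. For every $\beta_\star$ supported on $T$, the following hold with high probability.*

1. *Ordinary cross-validation satisfies $R(\hat S_0)\ge c\sigma^2p/n$.*
2. *If $k\ge4$, $A\ge C_0$, and $p\ge C_0(A^2+k)s$, then the nested procedure with $\Lambda=\{0,\lambda_1\}$ selects $\lambda_1$. Its excess test error is therefore at most $CA\sigma^2\sqrt{sp}/n$.*

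The improvement over cross-validation is thus unbounded as $p/s$ grows, whatever the signal strength. One might hope that a finer grid improves the rate further. It does not (proof in Appendix EC.2.2).

**Theorem 5.** *Let $D=p$ and $m\ge C_0\,p\log(ep/s)$. There is an $s$-sparse $\beta_\star$ such that, with high probability, simultaneously for all $\lambda\ge0$,*
$$
R(\hat S_\lambda)\ge c\,\frac{\sigma^2\sqrt{sp}}{n}.
$$

In the proof, any weight large enough to reject a heavily overfitted subset also prefers the empty model to every accurate one. This failure is specific to weighted sums. The next one is shared by all trade-off rules (proof in Appendix EC.2.3).

**Theorem 6.** *Let $D\ge\Phi_k(s)$ and $m\ge C_0\,s^{-1}\Phi_k(s)^2\log(ep/s)$. There is an $s$-sparse $\beta_\star$ such that, with high probability, a single set $N\in\Theta$ with $N\cap T=\emptyset$ dominates $T$ and every $S\in\Theta$ satisfying*
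$$
R(S)\le c\,\frac{\sigma^2\Phi_k(s)}{n}.
$$
*In particular, every trade-off rule has excess test error greater than $c\sigma^2\Phi_k(s)/n$.*

The signal in Theorem 6 is not faint. For fixed $k$, each relevant coefficient lies on the order of $(p/s)^{1/(k+1)}$ standard errors from zero. The theorem also covers underdetermined problems: for $k=5$ and fixed $s$, it applies with $D$ of order $p^{1/3}$ and $n$ of order $p^{2/3}\log p$.

Together with Corollary 3, these results show that (8) is an optimal trade-off rule, uniformly in $k$. For fixed $k$, $D=p$, and $p/s\to\infty$, the weighted sum is an optimal trade-off rule exactly when $k=3$. Moreover, (5) gives
$$
\frac{\Phi_k(s)}{s\log(ep/s)}\asymp\frac{e^x-1}{x},\qquad x:=\frac{2\log(p/s)}{k+1}.
$$
Hence, under the conditions of Theorem 6, *a trade-off rule can attain the minimax rate if and only if $k$ is at least of order $\log(p/s)$.*

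The obstruction does not come from the maximum or the absolute values in (2). Let $\ell(S)$ denote the training mean squared error of $\hat\beta_S$. Up to its multiplier, the $V$-fold penalty of Arlot (2008) with $V=k$ is
$$
\mathrm{pen}_{\rm VF}(S):=\frac1k\sum_{j\in[k]}\Big[\frac1n\sum_{i=1}^n(y_i-x_i^\top\hat\beta_S^{-j})^2-\frac1{n-m}\sum_{i\notin\mathcal N_j}(y_i-x_i^\top\hat\beta_S^{-j})^2\Big].
$$

**Corollary 7.** *In the setting of Theorem 6, with high probability, simultaneously for all $K\ge0$, every minimizer of $\ell+K\,\mathrm{pen}_{\rm VF}$ over $\Theta$ has excess test error greater than $c\sigma^2\Phi_k(s)/n$.*

## 4. Conclusion

When all subsets are searched, stability regularization lowers the risk inflation of cross-validation from $p/s$ to $\sqrt{p/s}$. For fixed $k$, changing the power of the stability lowers it to $(p/s)^{2/(k+1)}$. Any further gain from these two criteria requires more folds.

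Our results concern Gaussian least squares with large folds and exhaustive search, and we have not optimized the constants. The lower bounds cover every grid of weights, whereas our guarantee for the nested procedure covers only a two-point grid. Finally, we treat the subset itself as the hyperparameter. The sparse regression experiments of Cory-Wright and Gómez (2025) instead repeat the subset search within each training fold, and our lower bounds do not apply to that design.

# Supplementary Material

## EC.1. Proofs Omitted From Section 2

Dividing the responses by $\sigma$ divides $h$, $\hat\mu$, $\hat\sigma^2$, and $R$ by $\sigma^2$ and changes no selected subset. We therefore set $\sigma=1$. By (4), an event that fails with probability $Cke^{-cs}$ holds with high probability.

Let $X\in\mathbb R^{n\times p}$, $y$, and $\varepsilon$ collect the features, responses, and noise. A superscript $j$ selects the rows in fold $j$, and a subscript on $X$ selects columns. For $S\in\Theta$, write $G_j:=(X_S^j)^\top X_S^j$, $G:=\sum_jG_j$, and $G_{-j}:=G-G_j$, and define
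$$
\begin{aligned}
\delta_j&:=\hat\beta_S-\hat\beta_S^{-j},& W_j(S)&:=nk\,\delta_j^\top\Sigma\delta_j,& V(S)&:=nk\,\hat\mu(S)^2,\\
u_j&:=(X_S^j)^\top(y^j-X^j\hat\beta_S),& Q_j(S)&:=u_j^\top G_j^{-1}u_j.
\end{aligned}
$$
Bars denote averages over $j$. The quantity $k\bar Q(S)$ is the sum of squares in the test of Chow (1960) for equal coefficients across folds.

Let $\sigma_S^2\ge1$ be the smallest population mean squared error of a vector supported on $S$. Let $\mathcal F_S$ be the span of the following Gaussian variables attached to one observation: its features in $S$, its signal $x^\top\beta_\star$, and its noise. For $f\in\mathcal F_S$, let $f_i$ be its value at observation $i$. Finally, let $\Gamma(S)$ be the squared norm of the projection of $\varepsilon$ onto the space $\mathcal V_S\subseteq\mathbb R^n$ spanned by $X\beta_\star$ and the columns of $X_S$.

We use two standard facts.

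- **(G1)** For $d\le m$, the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Vershynin 2012, Corollary 5.35).
- **(G2)** If a centered Gaussian vector $g$ has covariance at most $I$ and rank at most $d$, then $\mathbb Ee^{\|g\|^2/4}\le2^{d/2}$. Hence $\mathbb P(\|g\|^2>4d)\le e^{-d/2}$.

### EC.1.1. Proof of Theorem 2

We state two lemmas, deduce the theorem, and then prove the lemmas. The first relates the empirical stability to Chow's statistic. The second shows that this statistic limits both the size of a subset and the noise it can fit.

**Lemma 8.** *With high probability, for all $S\in\Theta$ and $j\in[k]$:*

1. *$\frac12\|f\|_{L_2}^2\le\frac1m\sum_{i\in\mathcal N_j}f_i^2\le\frac32\|f\|_{L_2}^2$ for every $f\in\mathcal F_S$.*
2. *$W_j(S)\asymp Q_j(S)$. If $\Sigma=I_p$, both are of order $\|u_j\|^2/m$.*
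3. *$\ell(S)\le h(S)\le\ell(S)+3\bar W(S)/n$, and $\frac12\le h(S)\le\frac92\sigma_S^2$.*
4. *$V(S)\asymp\sigma_S^2\max_jW_j(S)$.*

**Lemma 9.** *With high probability, $\max_jQ_j(T)\le4s$ and, for all $S\in\Theta$,*
$$
|S|+\Gamma(S)\le40\,\Phi_k\big(s+\bar Q(S)\big).
$$

*Proof of Theorem 2.* Let $z:=X(\beta_\star-\hat\beta_S)$, which lies in $\mathcal V_S$. By Lemma 8(1),
$$
n\ell(S)-\|\varepsilon\|^2=\|z\|^2+2\langle\varepsilon,z\rangle\ge\|z\|^2-2\sqrt{\Gamma(S)}\,\|z\|\ge\frac n4R(S)-2\Gamma(S). \tag{9}
$$
Lemma 8 also gives $\ell(S)\le h(S)$ and $\bar Q(S)\le CV(S)$. By Lemma 9 and concavity, $\Gamma(S)\le C\Phi_k(s+V(S))$. Substituting in (9) proves (7). ∎

*Proof of Lemma 8.* For part 1, it suffices to consider the at most $(ep/D)^D$ sets of size $D$. Each $\mathcal F_S$ has dimension at most $D+2\le m/100$. Apply (G1) to an orthonormal basis of $\mathcal F_S$, with $t=\sqrt m/10$. Part 1 then fails with probability at most $2k(ep/D)^De^{-m/200}$, which is at most $Ce^{-cs}$ by (4).

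We next show that, with high probability, for all $S\in\Theta$ and $f,g\in\mathcal F_S$,
$$
\tfrac1{64}\|f\|_{L_2}\|g\|_{L_2}\le\frac1n\sum_{i=1}^n|f_ig_i|\le\tfrac32\|f\|_{L_2}\|g\|_{L_2}. \tag{10}
$$
The upper bound follows from part 1 and Cauchy–Schwarz. For the lower bound, fix $f$ and $g$ of unit norm. A standard normal variable lies in $(-1/4,1/4)$ with probability below $0.2$, so $\mathbb P(|f_ig_i|\ge1/16)\ge0.6$. By Hoeffding's inequality, the average in (10) is at least $1/32$, except with probability $e^{-n/50}$. Take a union bound over the sets of size $D$ and over all pairs from a $(1/256)$-net of each unit sphere. Each net has at most $513^{D+2}$ points, so (4) makes the total failure probability at most $Ce^{-cs}$. By the upper bound in (10), passing from net points to arbitrary unit vectors changes the average by at most $3/256$. This proves (10).

The rest of the proof is deterministic. Choose coordinates in which the features in $S$ have identity covariance, which changes neither $W_j$ nor $Q_j$. By part 1, the eigenvalues of $G_j$ lie in $[m/2,3m/2]$, and those of $G_{-j}$ lie in $[n/3,3n/2]$. The normal equations give $\sum_lu_l=0$, and hence $G_{-j}\delta_j=u_j$. Therefore $W_j\asymp\|u_j\|^2/m\asymp Q_j$, which is part 2.

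Expanding the held-out residuals gives
$$
n\big(h(S)-\ell(S)\big)=\sum_j\big(2u_j^\top\delta_j+\delta_j^\top G_j\delta_j\big)=\sum_j\delta_j^\top(2G_{-j}+G_j)\delta_j\in[0,3\bar W(S)].
$$
Next, consider any of the fits $\hat\beta_S$ and $\hat\beta_S^{-j}$. By part 1, its population mean squared error is at most twice its training error. That training error is at most the training error of the best population fit on $S$, which is at most $\frac32\sigma_S^2$. Each population error therefore lies in $[\sigma_S^2,3\sigma_S^2]$. Applying part 1 on the held-out folds completes part 3.

Finally, the loss difference in (2) equals $f_ig_i$, where $f=x^\top\delta_j$ and $g$ is the sum of the residuals of $\hat\beta_S$ and $\hat\beta_S^{-j}$. Since $g/2$ is the residual of a vector supported on $S$, we have $\|g\|_{L_2}\ge2\sigma_S$. The triangle inequality gives $\|g\|_{L_2}\le2\sqrt3\,\sigma_S$. Part 4 now follows from (10). ∎

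*Proof of Lemma 9.* Condition on $X$. Almost surely, every $X_S^j$ has full column rank. The quantity $Q_j(S)$ is the squared norm of the projection of the $j$th block of the residual onto the columns of $X_S^j$. For $S=T$, the residual is itself a projection of $\varepsilon$. The first claim therefore follows from (G2).

Now fix $S$ with $|S|=d$. Let $\mathcal U_S$ be the $kd$-dimensional space of vectors whose $j$th block lies in the column span of $X_S^j$ for every $j$. Then $k\bar Q(S)$ is the squared norm of the projection of $y-X\hat\beta_S$ onto $\mathcal U_S$. The subspace $\mathcal U_S\cap\mathcal V_S^\perp$ has dimension at least $(k-1)d-1$, and $y-X\hat\beta_S$ and $\varepsilon$ have the same projection onto it. Hence $k\bar Q(S)$ is bounded below by a chi-square variable with at least $2ad-1$ degrees of freedom. That variable is independent of $\Gamma(S)$, which is chi-square with at most $d+1$ degrees of freedom.

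Fix $v\in[1,p]$ and write $\rho=\rho(v)\ge1$. The chi-square moment generating function gives
$$
\mathbb E\exp\Big\{\frac{d+\Gamma(S)}4-\frac{\rho-1}2k\bar Q(S)\Big\}\le e^{d/4}\,2^{(d+1)/2}\rho^{-ad+1/2}\le\sqrt{2\rho}\,(2\rho^{-a})^d.
$$
Since $p\rho^{-a}=v\rho$, the sum of these bounds over all $S$ is at most $\sqrt{2\rho}\,(1+2\rho^{-a})^p\le\sqrt{2\rho}\,e^{2v\rho}$. By Markov's inequality, with probability at least $1-e^{-v}$, every $S\in\Theta$ satisfies
$$
\frac{|S|+\Gamma(S)}4\le\frac k2(\rho-1)\bar Q(S)+4v\rho. \tag{11}
$$

Take a union bound over the distinct values of $\min\{2^ls,p\}$, $l=0,1,\dots$, at a total cost of at most $3e^{-s}$. Given $S$, let $v$ be the smallest of these values that is at least $\min\{p,s+\bar Q(S)\}$. Then $v\le2(s+\bar Q(S))$, and either $\bar Q(S)\le v$ or $\rho=1$. By (5) and (6), the right-hand side of (11) is at most $5\Phi_k(v)\le10\Phi_k(s+\bar Q(S))$. ∎

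### EC.1.2. Proof of Corollary 3

We compare each selected subset with $T$. Since $\sigma_T=1$ and $n\ell(T)\le\|\varepsilon\|^2$, Lemmas 8 and 9 give
$$
nh(T)\le\|\varepsilon\|^2+Cs,\qquad V(T)\le Cs,\qquad \tfrac12\le\hat\sigma^2\le\tfrac92. \tag{12}
$$
Part 1 follows from (7), because $h(\hat S_0)\le h(T)$ and $\Phi_k\le p$.

Let $C_1$ be the constant in (7). Suppose that a penalty satisfies $\mathrm{pen}(S)\ge C_1\Phi_k(V(S))/n$ for all $S$, and let $\hat S$ minimize $h+\mathrm{pen}$. By (7), subadditivity, and (12),
$$
\frac14R(\hat S)\le h(T)+\mathrm{pen}(T)-\frac{\|\varepsilon\|^2}n+\frac{C_1\Phi_k(s)}n\le\mathrm{pen}(T)+\frac{C\Phi_k(s)}n. \tag{13}
$$
In part 2, the penalty is $\lambda_1\hat\mu(S)=A\sqrt{pV(S)}/n$. It meets the requirement by (6), and it is at most $CA\sqrt{sp}/n$ at $T$.

In part 3, concavity and (12) show that the penalty is of order $A\Phi_k(V(S))/n$. It therefore meets the requirement, and it is at most $CA\Phi_k(s)/n$ at $T$. Replacing $\Phi_k(v)$ by $kv\rho(v)$ only increases the penalty, and its value at $T$ is then at most $CAks\rho(s)/n\le CAk\Phi_k(s)/n$. In each case, (13) gives the result. ∎

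## EC.2. Proofs Omitted From Section 3

Throughout, $\Sigma=I_p$ and $\sigma=1$, and we work on the events of Lemmas 8 and 9. We use two further lemmas, proved in Appendices EC.2.4 and EC.2.5. The first constructs subsets that overfit while appearing stable. The second shows that accurate subsets cannot appear very stable.

**Lemma 10.** *There is an absolute constant $c_1\in(0,1/16]$ with the following property. Let $(B,\tilde y)$ be either $(\emptyset,y)$ or $(T,\varepsilon)$, and suppose that*
$$
\max\{2,|B|\}\le v\le c_1p,\qquad D\ge|B|+v\rho(v),\qquad m\ge v\rho(v)^2\log(ep/v).
$$
*Outside an additional event of probability $Cke^{-cv}$, there is a set $N\subseteq[p]\setminus T$ such that $S:=B\cup N$ lies in $\Theta$ and*
$$
nh(S)\le\|\tilde y\|^2-c\,\sigma_B^2\Phi_k(v),\qquad \max_jW_j(S)\le C\sigma_B^2v.
$$

**Lemma 11.** *Let $r\ge\Phi_k(s)/2$, $m\ge C_0s^{-1}r^2\log(ep/s)$, and $\eta\in(0,1]$. Let the entries of $\beta_\star$ on $T$ be equal, with $\|\beta_\star\|^2=\eta r/n$. Call $S\in\Theta$ accurate if $R(S)\le\eta r/(4n)$. Then $\sigma_S^2\le2$ for all $S$ and, with high probability, every accurate $S$ satisfies*
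$$
n\ell(S)\ge\|y\|^2-4\eta r,\qquad \bar W(S)\ge cs,\qquad V(S)\ge cs.
$$
*The constants do not depend on $\eta$.*

When $D=p$, Lemma 10 applies with $v=c_1p$ and either choice of $B$. Indeed, (4) gives $s\le v$ and $m\ge p\log(e/c_1)$, while $k\ge3$ gives $v\rho(v)\le p/4$ and $v\rho(v)^2\le p$.

### EC.2.1. Proof of Proposition 4

For part 1, apply Lemma 10 with $B=T$ and $v=c_1p$. It gives $nh(\hat S_0)\le\|\varepsilon\|^2-cp$. On the other hand, every $S$ has $\Gamma(S)\le40p$, and the vector $z$ in (9) has $\|z\|^2\le\frac32nR(S)$. Hence
$$
nh(S)\ge n\ell(S)\ge\|\varepsilon\|^2-C\sqrt{p\,nR(S)}.
$$
Comparing the two bounds gives $R(\hat S_0)\ge cp/n$.

For part 2, deleting fold $j$ leaves $k-1\ge3$ folds of size $m$, and (4) still holds. Let $w_{j,\lambda}$ be the coefficient error of the model selected and fitted on those folds with weight $\lambda$. The weight $\lambda_1$ does not depend on the number of folds. Thus, part 1 and Corollary 3(2) give, with high probability for all $j$,
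$$
\|w_{j,0}\|^2\ge cp/n,\qquad \|w_{j,\lambda_1}\|^2\le CA\sqrt{sp}/n.
$$
Each $w=w_{j,\lambda}$ is independent of fold $j$. Put $z:=X^jw$. By (G1) and the normal tail bound, with high probability, all $2k$ of these vectors satisfy
$$
\tfrac m2\|w\|^2\le\|z\|^2\le\tfrac{3m}2\|w\|^2,\qquad \langle z,\varepsilon^j\rangle^2\le s\|z\|^2.
$$
The outer loss on fold $j$ is $\|\varepsilon^j\|^2+\|z\|^2-2\langle z,\varepsilon^j\rangle$. After subtracting $\|\varepsilon^j\|^2$, it lies between $\frac12\|z\|^2-2s$ and $\frac32\|z\|^2+2s$. Summing over $j$, the total loss at weight $0$ exceeds that at $\lambda_1$ by at least $cp-CA\sqrt{sp}-4ks$. This is positive because $p\ge C_0(A^2+k)s$. ∎

### EC.2.2. Proof of Theorem 5

We show that every accurate subset loses either to the empty model or to an overfitted one. Take $r=\sqrt{sp}$ and $\beta_\star$ as in Lemma 11, whose conditions hold by (6). Put $\tilde\lambda:=\lambda\sqrt m$. The rule (3) maximizes
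$$
J(S):=\|y\|^2-nh(S)-\tilde\lambda\sqrt{V(S)},
$$
and $J(\emptyset)=0$. By Lemma 10 with $B=\emptyset$ and $v=c_1p$, together with Lemma 8(4), there is a set $N$ that does not depend on $\lambda$ and satisfies
$$
J(N)\ge cp-C\tilde\lambda\sqrt p.
$$

Suppose that an accurate $S$ maximizes $J$ for some $\lambda\ge0$. Lemma 11 gives
$$
0\le J(S)\le4\eta\sqrt{sp}-c\tilde\lambda\sqrt s.
$$
Hence $\tilde\lambda\le C\eta\sqrt p$ and $J(S)\le4\eta p$. But then $J(N)\ge(c-C\eta)p>J(S)$ when $\eta$ is a sufficiently small absolute constant, which is a contradiction. Thus $R(\hat S_\lambda)>\eta\sqrt{sp}/(4n)$ for every $\lambda$. ∎

### EC.2.3. Proofs of Theorem 6 and Corollary 7

Take $r=\Phi_k(s)$ and $\beta_\star$ as in Lemma 11. We apply Lemma 10 with $B=\emptyset$ and $v=\kappa s$, where $\kappa\le c_1$ is an absolute constant chosen below. For $k\ge3$, both $v\rho(v)$ and $v\rho(v)^2$ are nondecreasing in $v$. Therefore
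$$
v\rho(v)\le\Phi_k(s)\le D,\qquad v\rho(v)^2\log(ep/v)\le s^{-1}r^2\log(e/\kappa)\log(ep/s).
$$
The conditions of Lemma 10 thus hold once $C_0$ is large. Concavity gives $\Phi_k(\kappa s)\ge\kappa r$, so we obtain a set $N$ disjoint from $T$ with
$$
nh(N)\le\|y\|^2-c\kappa r,\qquad \bar W(N)\le C\kappa s,\qquad V(N)\le C\kappa s.
$$
The constants in this display and in Lemma 11 depend on neither $\kappa$ nor $\eta$. Fix $\kappa$ sufficiently small, and then fix $\eta$ with $4\eta<c\kappa$. Every accurate $S$ then satisfies
$$
\ell(N)\le h(N)<\ell(S)\le h(S),\qquad V(N)<V(S),\qquad 3\bar W(N)<\bar W(S). \tag{14}
$$
Hence $N$ dominates every accurate subset. By (G2) and Lemma 8(1), $R(T)\le8s/n$ with high probability. Since $r\ge s\log C_0$, the set $T$ is accurate. This proves Theorem 6.

For Corollary 7, apply Pythagoras' identity to the two least squares problems. The mean squared error of $\hat\beta_S^{-j}$ on the full sample is $\ell(S)+\delta_j^\top G\delta_j/n$. Outside fold $j$, its mean squared error is that of $\hat\beta_S$ minus $\delta_j^\top G_{-j}\delta_j/(n-m)$. The errors of $\hat\beta_S$ outside fold $j$ average to $\ell(S)$ over $j$. Consequently,
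$$
\mathrm{pen}_{\rm VF}(S)=\frac1k\sum_j\delta_j^\top\Big(\frac Gn+\frac{G_{-j}}{n-m}\Big)\delta_j\in\Big[\frac{\bar W(S)}{nk},\frac{3\bar W(S)}{nk}\Big].
$$
By (14), $N$ has a smaller training error and a smaller penalty than every accurate subset. No accurate subset can therefore be a minimizer, for any $K\ge0$. ∎

### EC.2.4. Proof of Lemma 10

We first record a uniform bound on Gram matrices. Let $1\le v\le p$, $d\ge v$, and $d\log(ep/v)\le2m$. The number of sets $U\subseteq[p]$ with $|U|\le d$ is at most $(p/v)^d(1+v/p)^p\le(ep/v)^d$. Applying (G1) with $t^2=4d\log(ep/v)$ shows that, except with probability $2ke^{-v}$,
$$
\big\|(X_U^j)^\top X_U^j-mI\big\|_{\rm op}\le C\sqrt{md\log(ep/v)}\qquad\text{for all } j \text{ and all } |U|\le d. \tag{15}
$$

The construction has three steps. We split each feature into a pooled score and its variation across folds, select features for which the first is large and the second is small, and evaluate the resulting fit.

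*Step 1: Decomposition.* For $S\supseteq B$, replacing $y$ by $\tilde y$ shifts all fitted vectors by the same amount. It therefore leaves $\ell$, $h$, and $W_j$ unchanged. After dividing $\tilde y$ by $\sigma_B$, we may assume that $\tilde y\sim\mathcal N(0,I_n)$. This vector is independent of the columns indexed by $B\cup([p]\setminus T)$.

Condition on $\tilde y$, and put $\pi_j:=\|\tilde y^j\|^2/\|\tilde y\|^2$. For each such column $b$, define
$$
g_{b,j}:=\frac{\langle X_b^j,\tilde y^j\rangle}{\|\tilde y^j\|},\qquad \xi_b:=\sum_j\sqrt{\pi_j}\,g_{b,j}=\frac{\langle X_b,\tilde y\rangle}{\|\tilde y\|},\qquad \omega_{b,j}:=g_{b,j}-\sqrt{\pi_j}\,\xi_b.
$$
The $g_{b,j}$ are independent standard normal variables. Hence $\xi_b$ is standard normal, and $\omega_b$ is an independent standard Gaussian vector in a hyperplane of dimension $k-1=2a$. These pairs are independent across $b$.

*Step 2: Selection.* Write $\rho=\rho(v)$, and let
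$$
L:=\log(p/v),\qquad t:=\tfrac12\min\{k,L\},\qquad \theta:=\min\{1,e^2/\rho\}.
$$
Call $b\notin T$ a *decoy* if $\sqrt t\le|\xi_b|\le\sqrt t+1$ and $\|\omega_b\|^2\le2\theta(k-1)$. The first event has probability at least $\sqrt{2/\pi}\,e^{-t-1}\ge e^{-t}/4$. Because the Gaussian density is radially decreasing, the second has probability at least $\theta^a\,\mathbb P(\|\omega_b\|^2\le2(k-1))\ge\theta^a/2$. Moreover,
$$
p\theta^a=v\rho\,\min\{\rho^a,e^{k-1}\}\ge v\rho\,e^t,
$$
since $\rho^a=e^{La/(a+1)}\ge e^{L/2}$. At least $p/2$ features lie outside $T$, so the expected number of decoys is at least $v\rho/16$. By the Chernoff bound, there are at least $q:=\lceil v\rho/32\rceil$ decoys, except with probability $e^{-v/128}$. Let $N$ consist of the first $q$ of them. Since $q\le v\rho$, the set $S=B\cup N$ lies in $\Theta$.

Condition further on $\xi_b$ and $\|\omega_b\|$ for all $b\notin T$. This fixes $N$ and leaves the directions of the $\omega_b$ independent and uniform. If $Z$ is uniform on the unit sphere of $\mathbb R^{k-1}$, then $\mathbb Ee^{(k-1)Z_1^2/4}\le\sqrt2$. This follows from (G2) by applying Jensen's inequality to the squared radius of a standard Gaussian vector. Thus $\mathbb Ee^{\omega_{b,j}^2/(8\theta)}\le\sqrt2$ for $b\in N$. Markov's inequality gives
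$$
\sum_{b\in N}\omega_{b,j}^2\le8\theta q\le Cv\qquad\text{for all } j,
$$
except with probability $ke^{-q/2}$. For the features in $B$, (G2) bounds $\sum_{b\in B}\xi_b^2$ and every $\sum_{b\in B}\omega_{b,j}^2$ by $4v$, except with probability $(k+1)e^{-v/2}$. Writing $\xi_S$ and $\omega_{S,j}$ for the vectors indexed by $S$, we obtain
$$
\max_j\|\omega_{S,j}\|^2\le Cv,\qquad \frac{tv\rho}{32}\le\|\xi_S\|^2\le Ckv\rho. \tag{16}
$$

*Step 3: Evaluation.* The least squares coefficient of $\tilde y$ on $X_S$ is $\hat\gamma=\|\tilde y\|G^{-1}\xi_S$. By Lemma 8(1) and (16), $\|\hat\gamma\|^2\le Cv\rho/m$. The definitions in Step 1 give the exact identity
$$
u_j=(X_S^j)^\top\tilde y^j-G_j\hat\gamma=\|\tilde y^j\|\,\omega_{S,j}+(\pi_jG-G_j)\hat\gamma. \tag{17}
$$
Apply (15) with $d=2v\rho$. Since $m\ge v\rho^2\log(ep/v)$, it gives $\|G_j-mI\|_{\rm op}\le Cm/\sqrt\rho$. By (G1), except with probability $2ke^{-v}$, we also have $\big|\|\tilde y^j\|^2-m\big|\le C\sqrt{mv}\le Cm/\sqrt\rho$ for all $j$. Together with $\|\tilde y\|^2\ge n/2$, this gives $|\pi_j-1/k|\le C/(k\sqrt\rho)$. Hence
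$$
\|\pi_jG-G_j\|_{\rm op}\le|\pi_j-1/k|\,\|G\|_{\rm op}+\|G/k-G_j\|_{\rm op}\le Cm/\sqrt\rho.
$$
Substituting in (17) yields $\|u_j\|^2\le Cmv$. Lemma 8(2) then gives $W_j(S)\le Cv$.

Finally, $L\ge1$ and (6) imply that $\Phi_k(v)\le4tv\rho$. By Lemma 8(1) and (16),
$$
\|\tilde y\|^2-n\ell(S)=\|\tilde y\|^2\,\xi_S^\top G^{-1}\xi_S\ge\tfrac13\|\xi_S\|^2\ge\Phi_k(v)/384.
$$
Lemma 8(3) gives $nh(S)\le n\ell(S)+Cv$. Since $\Phi_k(v)\ge v\log(e/c_1)$, the term $Cv$ is at most $\Phi_k(v)/768$ when $c_1$ is sufficiently small. Restoring the factor $\sigma_B^2$ completes the proof. ∎

### EC.2.5. Proof of Lemma 11

We show that an accurate subset must contain most of $T$, and that its other features cannot cancel the variation of these features across folds.

Since $r\ge s/2$, the condition on $m$ implies $r\le n$. Hence $\sigma_S^2\le1+\|\beta_\star\|^2\le2$. Let $S$ be accurate, and put $w:=\hat\beta_S-\beta_\star$, so that $\|w\|\le\|\beta_\star\|/2$. By Lemma 8(1),
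$$
\|y\|^2-n\ell(S)=\|X\hat\beta_S\|^2\le\tfrac{3n}2\cdot\tfrac94\|\beta_\star\|^2\le4\eta r.
$$
Each feature in $T\setminus S$ contributes $\|\beta_\star\|^2/s$ to $\|w\|^2$, so $|T\setminus S|\le s/4$.

To bound $\bar W(S)$ from below, we may assume that $\bar W(S)\le s$. Lemmas 8(2) and 9 then show that $U:=S\cup T$ has at most $C\Phi_k(s)\le Cr$ elements. Write $H_j:=(X_U^j)^\top X_U^j$, and read fold indices cyclically. Apply (15) with $v=s$ and $d=Cr$, which the condition on $m$ permits. For large $C_0$, it gives
$$
\|(H_j-H_{j+1})w_U\|\le C\sqrt{mr\log(ep/s)}\,\sqrt{r/n}\le\sqrt{ms}/8. \tag{18}
$$
For $b\in S$, we have
$$
(u_j-u_{j+1})_b=\zeta_{b,j}-\big((H_j-H_{j+1})w_U\big)_b,\qquad \zeta_{b,j}:=\langle X_b^j,\varepsilon^j\rangle-\langle X_b^{j+1},\varepsilon^{j+1}\rangle.
$$
Given $\varepsilon$, the variables $(\zeta_{b,j})_{b\in T}$ are independent centered normals with variance $\|\varepsilon^j\|^2+\|\varepsilon^{j+1}\|^2$. This variance is at least $m$ on the event of Lemma 8. A standard normal variable exceeds $1/2$ in absolute value with probability greater than $0.6$. By Hoeffding's inequality, outside an event of probability $ke^{-s/50}$, each $j$ has at least $s/2$ indices $b\in T$ with $|\zeta_{b,j}|\ge\sqrt m/2$. This event does not depend on $S$.

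At least $s/4$ of these indices lie in $S$. Combining this with (18) gives
$$
\|u_j-u_{j+1}\|\ge\sqrt{ms}/4-\sqrt{ms}/8=\sqrt{ms}/8.
$$
Thus $\|u_j\|^2+\|u_{j+1}\|^2\ge ms/128$ for every $j$. Averaging over $j$ and applying Lemma 8(2) gives $\bar W(S)\ge cs$. Lemma 8(4) then gives $V(S)\ge cs$. ∎
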